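# Sharp Rank Bounds for Single Index Representations of Sign Series Matrices via Link Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

The sign series model of Lee, Li, Zhang and Wang (2021) requires every level set of a signal matrix to have sign rank at most $r$. It contains the single index model, in which the signal is an unknown monotone transform of one low-rank matrix. We determine how far the two models can differ. Among $d\times d$ sign representable matrices with $K$ distinct values, the largest rank needed by a single index representation has order $\min\{d,K\}$ when $r=2$. For every fixed $r\ge3$ and every $K\ge\log d$, it equals
$$\min\{d,\ K^2d^{\,1-1/(r-1)}\}$$
up to logarithmic factors. In the worst case, therefore, the best monotone link saves only a polylogarithmic factor over using no link. Constant $r$ and $K$ already force rank $d^{1-\epsilon}$, even when each column has its own link. We also extend Forster's spectral bound to three-valued matrices. In a matrix completion problem, this shows that a single index estimator needs nearly as many parameters as observations to match two sign classifiers of rank ten.

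## 1 Introduction

Many data matrices have high rank only because they are recorded on a nonlinear scale. Two models account for this in a signal $\Theta\in[-1,1]^{d\times d}$.

- **Single index model.** Here $\Theta=g(B)$, where $B$ has low rank and the nondecreasing link $g$ acts entrywise (Ganti et al., 2015). Models for ordinal ratings often give each user a separate link (Rennie and Srebro, 2005).
- **Sign series model.** Lee et al. (2021) introduced the family
$$\mathcal M_{\rm sgn}(r)=\{\Theta:\ \|\Theta\|_\infty\le1,\ \operatorname{srank}(\Theta-\pi)\le r\text{ for all }\pi\in[-1,1]\},\tag{1}$$
where $\operatorname{srank}(A)$ is the least rank of a matrix with the sign pattern of $A$. Their estimator fits a separate low-rank classifier at each level $\pi$.

A single index matrix of rank $r-1$ belongs to $\mathcal M_{\rm sgn}(r)$. This article studies the converse.

### 1.1 Limits of the known examples

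Proposition 2(c) of Lee et al. (2021) exhibits a full-rank matrix in $\mathcal M_{\rm sgn}(2)$. That matrix is a monotone transform of a rank-two matrix, and so are their banded and identity examples (Example 1 below). These examples separate the sign series model from low rank, but not from the single index model.

How far can their proposition be strengthened when the best monotone link is allowed? The question also concerns estimation. If a small increase in rank always sufficed, a single fitted matrix with parallel thresholds could replace the whole series of classifiers.

Counting parameters does not settle this. Sign representable matrices with $K$ values have only $\exp(O(rKd\log d))$ order patterns, which is consistent with a single index of rank about $rK$.

### 1.2 Our results and contributions

First, we find the worst-case rank of a single index representation of a $K$-valued matrix in $\mathcal M_{\rm sgn}(r)$.

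| Sign rank | Number of values | Worst-case rank |
|---|---|---|
| $r=2$ | $K\ge2$ | $\min\{d,K\}$, up to constants |
| fixed $r\ge3$ | $K\ge\log d$ | $\min\{d,K^2d^{1-1/(r-1)}\}$, up to logarithms |
| fixed $r\ge3$ | any $K\to\infty$ | $\min\{d,K^2d^{1-1/(r-1)}\}$, up to $d^{o(1)}$ |

The difficulty in the lower bound is that the link is arbitrary. It can place its thresholds at very different scales, so the latent matrix has no guaranteed margin or entry bound. We add a calibration block that limits the overall spread of the thresholds at no cost in sign rank. At most levels, the latent matrix must then approximate a point–halfspace matrix accurately. A Fourier argument shows that this requires high rank.

Second, we show that column-specific links help little. They lower the exponent of $d$ by at most the effect of replacing $r$ with $r-1$.

Third, we prove a spectral lower bound for three-valued matrices that tolerates errors. It gives explicit matrices in $\mathcal M_{\rm sgn}(10)$ on which every rank-$R$ single index fit has mean absolute error of order at least $1/R$, for $R$ up to order $d^{2/3}$.

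### 1.3 Related work

The first related line of work concerns rank up to monotone transformations. Lienkaemper (2023) studies the underlying rank and the monotone rank, and we use her terminology. Her polynomial lower bound, $\sqrt d-1$ for a matrix built from a Hadamard matrix, comes from the sign rank of the thresholded columns. That sign rank is constant for the matrices in our Theorems 3.2 and 4.3. Pezeshkpour et al. (2018) study the ordinal case under the name generalized round-rank. For two-valued matrices these notions essentially reduce to sign rank, a connection used for embedding-based retrieval by Weller et al. (2025).

The second line compares sign rank with analytic measures. Hatami et al. (2022) construct matrices of sign rank three with polynomially small discrepancy; see also Ahmed et al. (2024). Such results constrain latent matrices that have bounded entries and a margin, and an arbitrary link supplies neither. Our exponent is twice the discrepancy exponent of halfspaces in $\mathbb R^{r-1}$ (Alexander, 1990; Matoušek, 1999). Our test functions with vanishing moments are analogous to the finite differences of Chazelle et al. (1995).

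The third line provides tools. Our upper bound combines the packing lemma of Haussler (1995) with the standard use of factorization norms and random projection for approximate rank (Lee and Shraibman, 2009). The calibration step uses the fact that perturbed identity matrices have high rank (see Alon, 2009). Theorem 4.2 extends the bound of Forster (2002), using a reweighting lemma of Cohen et al. (2015).

### 1.4 Notation and organization

As in Lee et al. (2021), $\operatorname{sgn}t=1$ for $t>0$ and $\operatorname{sgn}t=-1$ otherwise. Scalar functions act on matrices entrywise. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The $j$th column of $A$ is $A_j$, and $\operatorname{MAE}(A,A')$ is the average of $|A_{ij}-A'_{ij}|$ over all entries. Throughout, $d\ge2$, logarithms are natural, and constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $r$.

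Section 2 defines the ranks and treats $r=2$. Section 3 gives the sharp bounds for $r\ge3$. Section 4 gives the two extensions, and Section 5 lists what remains open. The proofs are in the Appendix.

## 2 Single index ranks of sign representable matrices

**Definition 1 (Underlying rank and monotone rank).** The underlying rank $\operatorname{urank}(\Theta)$ is the least rank of a matrix $B$ with $\Theta=g(B)$ for some nondecreasing $g$. The monotone rank $\operatorname{mrank}(\Theta)$ is the least rank of a matrix $B$ with $\Theta_{ij}=g_j(B_{ij})$ for some nondecreasing $g_1,g_2,\ldots$. We set
$$\mathsf U(d,r,K)=\max\{\operatorname{urank}(\Theta):\ \Theta\in\mathcal M_{\rm sgn}(r)\text{ is }d\times d\text{ with at most }K\text{ distinct values}\}.$$

Clearly $\operatorname{mrank}\le\operatorname{urank}\le\operatorname{rank}$. A common link from $B$ to $\Theta$ exists if and only if
$$\Theta_{ij}<\Theta_{i'j'}\quad\Longrightarrow\quad B_{ij}<B_{i'j'}.\tag{2}$$
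Column-specific links exist if and only if (2) holds whenever $j=j'$.

Duplicating rows or columns changes neither rank, and it preserves the sign ranks of the level sets. The same is true of an increasing relabeling of the values. In lower bounds we may therefore construct integer matrices with at most $d$ rows and columns.

**Example 1 (Full-rank examples of Lee et al.).** The matrix with entries $\log(1+\max(i,j)/d)$ satisfies (2) with $B_{ij}=3^i+3^j$. The banded matrix with entries $|i-j|$ satisfies (2) with $B_{ij}=2^{i-j}+2^{j-i}$. The identity matrix satisfies (2) with the negative of the latter $B$. All three have underlying rank at most two.

**Example 2 (Two values).** A two-valued matrix has only one nontrivial level set, so $\mathsf U(d,r,2)\le r$.

For sign rank two, the parameter count gives the right answer.

**Proposition 1 (Sign rank two).** For all $K\ge2$, we have $\mathsf U(d,2,K)\asymp\min\{d,K\}$.

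## 3 From level sets to a single index: sharp rank bounds

In this section, fix $r\ge3$ and put $\kappa=1-1/(r-1)$.

### 3.1 Upper bound

**Theorem 3.1 (Upper bound).** For every $d\times d$ matrix $\Theta\in\mathcal M_{\rm sgn}(r)$ and every $\eta\in(0,1)$, there is a matrix $B$ with $\|B-\Theta\|_\infty\le\eta$ and $\operatorname{rank}(B)\lesssim\eta^{-2}d^\kappa\log d$. Consequently,
$$\mathsf U(d,r,K)\lesssim\min\{d,\ K^2d^\kappa\log d\}.$$

This bound uses the link only to round. By contrast, the upper bound in Proposition 1 uses a link with very rapidly growing thresholds. We next show that such links stop helping at $r=3$.

### 3.2 Lower bound

**Theorem 3.2 (Lower bound).** For every $K\ge5$,
$$\mathsf U(d,r,K)\gtrsim d^{-6r/K}\min\Big\{d,\ \frac{K^2d^\kappa}{\log^2d}\Big\}.$$

When $K\ge\log d$, the factor $d^{-6r/K}$ is at least $e^{-6r}$. Theorems 3.1 and 3.2 then agree within a factor $O(\log^3d)$, so both the exponent $\kappa$ and the quadratic dependence on $K$ are optimal. For example, at $r=3$, about $\log d$ values force rank of order $\sqrt d$, and about $d^{1/4}\log d$ values force rank of order $d$.

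The construction is explicit. For integers $k\ge1$ and $q\ge6$, put $N=q^{k+1}$ and
$$\mathcal I=\{0,\ldots,q-1\}^k\times\{-q,\ldots,(k+2)q-1\},\qquad\mathcal J=\{0,\ldots,q-1\}^k\times\{0,\ldots,q-1\}.$$
Thus $|\mathcal I|=(k+3)N$ and $|\mathcal J|=N$. For $i=(x,a)\in\mathcal I$ and $j=(y,b)\in\mathcal J$, define
$$Q_{ij}=a-b-\frac{\langle x,y\rangle+1/2}{q},\qquad S=\operatorname{sgn}Q.\tag{3}$$

We take $k=r-2$ and multiply the columns of $S$ by amplitudes $1,\ldots,L$, where $L\approx K/2$. The calibration block consists of two identity matrices with amplitudes $L+1$ and $-(L+1)$. Unless $B$ has rank of order $d$, this block forces the latent range of the levels $-L,\ldots,L$ to be at most $\sqrt d$ times the latent range of level zero. At most levels, the range therefore grows by a factor of at most $d^{1/L}$. On the columns with those amplitudes, a rescaled $B$ is entrywise close to $S$.

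### 3.3 Uniform approximation of the whole family

The two theorems also describe $\mathcal M_{\rm sgn}(r)$ with no restriction on the number of values. Let $R_{\rm link}(\eta)$ be the least $R$ such that every $d\times d$ matrix in $\mathcal M_{\rm sgn}(r)$ lies within $\eta$, in maximum norm, of a matrix with underlying rank at most $R$. Define $R_{\rm id}(\eta)$ in the same way using ordinary rank.

**Corollary 1 (Links save only logarithmic factors).** For $0<\eta\le\min\{1/5,1/\log d\}$,
$$\min\Big\{d,\frac{d^\kappa}{\eta^2\log^2d}\Big\}\lesssim R_{\rm link}(\eta)\le R_{\rm id}(\eta)\lesssim\min\Big\{d,\frac{d^\kappa\log d}{\eta^2}\Big\}.$$

## 4 Two extensions

### 4.1 Column-specific links

Each column of the matrix in Theorem 3.2 takes only two values, so column-specific links represent it easily. A modified construction removes this weakness at the price of one unit of sign rank.

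**Theorem 4.1 (Column-specific links).** Fix $r\ge4$ and let $5\le K\le\log d$. There is a $d\times d$ matrix $\Theta\in\mathcal M_{\rm sgn}(r)$ with at most $K$ values such that
$$\operatorname{mrank}(\Theta)\gtrsim\frac{d^{\,1-1/(r-2)-6r/K}}{\log^2d}.$$

In particular, for every $\epsilon>0$, sign rank $O(1/\epsilon)$ and $O(1/\epsilon^2)$ values force monotone rank at least $d^{1-\epsilon}$ for all large $d$.

### 4.2 Three-valued matrix completion

Calibration needs many levels. For three values we use a different argument.

**Theorem 4.2 (Spectral bound for three values).** Let $\Theta\in\{-1,0,1\}^{d_1\times d_2}$ have at least $D\ge1$ nonzero entries in each column and at most $D'$ in each row. Let $\Psi\in[-1,1]^{d_1\times d_2}$ agree with $\Theta$ wherever $\Theta\ne0$, and suppose that $\sum_{i:\Theta_{ij}=0}|\Psi_{ij}|\le D/2$ for every $j$. If $\lambda\ge\|\Psi\|$, then
$$\operatorname{mrank}(\Theta)+1>\bar R:=\frac1{2000}\min\Big\{\frac{d_2D^2}{d_1\lambda^2},\ \frac{d_2}{\lambda}\sqrt{\frac D{D'}}\Big\}.$$

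For a sign matrix and $\Psi=\Theta$, the minimum is Forster's quantity $\sqrt{d_1d_2}/\|\Theta\|$. That quantity never exceeds $\sqrt d$ for a $d\times d$ matrix. With a third value, the bound reaches order $d^{2/3}$.

Let $\mathcal T_d=\mathcal M_{\rm sgn}(10)\cap\{-1,0,1\}^{d\times d}$.

**Theorem 4.3 (Average error).** There is a universal $c>0$ such that, for every $1\le R\le cd^{2/3}$, an explicit $\Theta\in\mathcal T_d$ satisfies
$$\operatorname{MAE}(\hat\Theta,\Theta)\ge c/R\qquad\text{whenever }\operatorname{mrank}(\hat\Theta)\le R.$$

Now suppose that $\Theta\in\mathcal T_d$ is observed through $n$ i.i.d. pairs $(\omega_t,Y_t)$. Here $\omega_t$ is a uniform entry, $|Y_t|\le2$, and $\mathbb E(Y_t\mid\omega_t)=\Theta(\omega_t)$. For $\pi=\pm1/2$, fit the weighted classifier of Lee et al. (2021),
$$\hat Z_\pi\in\operatorname*{arg\,min}_{\operatorname{rank}Z\le10}\ \sum_{t=1}^n|Y_t-\pi|\,\big|\operatorname{sgn}(Y_t-\pi)-\operatorname{sgn}Z(\omega_t)\big|.$$

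**Corollary 2 (Cost of a shared index).**

(a) The estimator $(\operatorname{sgn}\hat Z_{1/2}+\operatorname{sgn}\hat Z_{-1/2})/2$ has expected MAE $O(d\log d/n)$, uniformly over $\mathcal T_d$.

(b) Let $d\log d\le n\le d^{5/3}$. If an estimator attains this rate and its output always has monotone rank at most $R$, where $R\ge1$, then $Rd\gtrsim n/\log d$.

Two separate classifiers thus use $O(d)$ parameters, while an equally accurate single index fit needs nearly one parameter per observation.

## 5 Discussion

We have determined, up to logarithms, the largest rank gap between the sign series model and the single index model. The gap grows polynomially with $d$ from sign rank three onward, and its exponent tends to one as the sign rank grows.

Three questions remain open. For fixed $K$, our upper and lower exponents differ by $6r/K$, and we do not know the exact exponent for three values. For column-specific links and about $\log d$ values, the exponent lies between $1-1/(r-2)$ and $1-1/(r-1)$. Finally, we do not claim that the rate $1/R$ in Theorem 4.3 is sharp. Clipping is a monotone link, so a polynomially larger error bound for an explicit matrix would give matrix rigidity polynomially beyond the classical bound of Friedman (1993).

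# Appendix

## A Proofs

### A.1 Main notation

The matrices $Q$ and $S$ are defined in (3), and constants may depend on $k$. No entry of $Q$ is an integer. A *fiber* is the set of rows $(x,a)$ with $x$ fixed, so there are $q^k$ fibers. In each column, the values of $Q$ along a fiber form a progression with step one that starts below $-q$ and ends above $q$.

Fix a smooth odd function $\psi_0$ supported in $[-6,6]$, with $0\le\psi_0\le1$ on $[0,\infty)$ and $\psi_0=1$ on $[1,5]$. In each column, every fiber has exactly eight entries with $1<|Q|<5$, and four more with $|Q|<6$.

In Fourier expressions, $e(t)=\exp(2\pi\mathrm it)$ and $\psi(t)=\int\hat\psi(\xi)e(\xi t)\,d\xi$. Lemmas 4 and 5 and the published facts (F1)–(F5) are stated in Appendix B.

### A.2 Proof of Proposition 1

*Upper bound.* Let $E=\{(i,j):a_ib_j+a'_ib'_j>0\}$ be a level set, and let $T>1$. We first construct a nonnegative matrix of rank at most 81 that is at least $T$ on $E$ and at most $1/T$ off $E$.

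Divide the rows into nine classes according to whether each of $a_i,a'_i$ is negative, zero or positive. Divide the columns likewise. On a block where $a_ib_j$ and $a'_ib'_j$ do not have strictly opposite signs, $E$ is full or empty, and we use the constant $T$ or $0$. On any other block, $E=\{u_iv_j>1\}$ for some positive numbers $u_i,v_j$. There we use $(u_iv_j/\tau)^s$, where $\tau>1$ is smaller than every product exceeding one and $s$ is large. Each block has rank at most one.

Let $\theta_1<\theta_2<\cdots$ be the values of $\Theta$. Successively construct such matrices $C_\ell$ for the sets $\{\Theta>\theta_\ell\}$, with $T_\ell>K+\sum_{m<\ell}\|C_m\|_\infty$. Then $B=\sum_\ell C_\ell$ is at least $T_\ell$ where $\Theta>\theta_\ell$. Elsewhere it is at most $\sum_{m<\ell}\|C_m\|_\infty+1<T_\ell$. Hence (2) holds, and $\operatorname{rank}B\le81K$.

*Lower bound.* Put $m=\min\{d,\lfloor K/2\rfloor\}$, take the $m\times m$ sign matrix $G$ from (F5), and let $\Theta_{ij}=4i+G_{ij}$. This matrix has at most $K$ values. Its columns are increasing, so each level set has the form $\{i>\tau_j\}$ and has sign rank at most two.

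If $B$ satisfies (2), each row has a threshold $t_i$ with $G_{ij}(B_{ij}-t_i)>0$ for all $j$. Thus $\operatorname{rank}B+1\gtrsim m$. Since also $\mathsf U(d,2,K)\ge1$, the claim follows. ∎

### A.3 Proof of Theorem 3.1

Let $A$ be the indicator matrix of a level set. Then $A_{ij}=\mathbf 1(\langle u_i,v_j\rangle>0)$ for some $u_i,v_j\in\mathbb R^r$. A central arrangement of $s$ hyperplanes in $\mathbb R^r$ has $O(s^{r-1})$ faces. The columns of $A$ therefore induce $O(s^{r-1})$ patterns on any $s$ rows.

Fix probability vectors $p,p'$ on the rows and columns. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\operatorname{diag}(p)^{1/2}A\operatorname{diag}(p')^{1/2}$. By continuity we may assume that $p$ is rational. We can then apply (F3) with the measure $p$ by repeating rows.

For each integer $t\ge1$, a maximal packing gives at most $t$ columns such that every column differs from one of them on $p$-measure $O(t^{-1/(r-1)})$. Replacing each column by its representative gives a matrix of rank at most $t$. By the Eckart–Young theorem,
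$$\sum_{l>t}\sigma_l^2\lesssim t^{-1/(r-1)},\qquad\text{and hence}\qquad\sum_{t<l\le2t}\sigma_l\lesssim t^{\kappa/2}.$$
Sum over the powers of two $t<d$, and use $\sigma_1\le1$. By (F2), we obtain $\gamma_2(A)\lesssim d^{\kappa/2}$.

Since $\Theta=-1+\int_{-1}^1\mathbf 1(\Theta>\pi)\,d\pi$ and $\gamma_2$ is a norm, $\gamma_2(\Theta)\lesssim d^{\kappa/2}$. The first claim now follows from (F4). For the second, relabel the values as $1/K,2/K,\ldots$ and take $\eta=1/(3K)$. The resulting $B$ satisfies (2). ∎

### A.4 Proofs of Theorem 3.2 and Corollary 1

We use two lemmas. The first bounds the spectral norm of a test matrix. The second shows that $S$ cannot be approximated from a low-dimensional subspace.

**Lemma 1 (Test matrices).** For every smooth compactly supported $\psi$,
$$\|\psi(Q)\|\le(6q)^{k/2}\Lambda(\psi),\qquad\Lambda(\psi):=\sum_{m\in\mathbb Z}\ \sup_{m<\xi<m+1}|\hat\psi(\xi)|\max\{|\xi|,|\xi|^{-1}\}^{k/2}.$$

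*Proof.* For $\xi\ne0$, let $F_\xi$ be the $q\times q$ matrix with entries $e(-\xi xy/q)$, where $0\le x,y<q$. Split the values of $y$ into at most $2|\xi|+1$ runs, each with at most $\lceil q/(2|\xi|)\rceil$ consecutive integers. Within a run, the points $\xi y/q$ are at least $|\xi|/q$ apart modulo one. Applying (F1) to each run gives
$$\|F_\xi\|^2\le(2|\xi|+1)(q+q/|\xi|)\le6q\max\{|\xi|,|\xi|^{-1}\}.$$

For unit vectors $u\in\mathbb R^{\mathcal I}$ and $v\in\mathbb R^{\mathcal J}$, put $\tilde u_x(\xi)=\sum_au_{x,a}e(\xi a)$ and $\tilde v_y(\xi)=\sum_bv_{y,b}e(-\xi b)$. Fourier inversion gives
$$u^{\mathsf T}\psi(Q)v=\int\hat\psi(\xi)\,e\Big(-\frac{\xi}{2q}\Big)\,\tilde u(\xi)^{\mathsf T}F_\xi^{\otimes k}\,\tilde v(\xi)\,d\xi.$$
By Parseval's identity and Cauchy–Schwarz, $\|\tilde u(\xi)\|\,\|\tilde v(\xi)\|$ integrates to at most one over each unit interval. Summing over these intervals proves the lemma. ∎

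**Lemma 2 (Approximating halfspaces).** Let $\epsilon>0$, and let $V\subset\mathbb R^{\mathcal I}$ be a subspace. Suppose that for at least $N/4$ columns $j$ there is a vector $z_j\in V$ with $1\le S_{ij}z_j(i)\le1+\epsilon$ for all $i$. Then
$$\dim V\gtrsim(1+\epsilon)^{-k}\min\{N,\ q^k/\epsilon^2\}.$$

*Proof.* Choose a smooth function $\psi_1$ supported in $[-1,3]$ and equal to one on $[0,1]$, whose moments of orders $0,\ldots,k$ vanish. To obtain it, take a bump function and subtract a function supported in $(2,3)$ with the same moments. Then $\hat\psi_1(\xi)=O(|\xi|^{k+1})$ near zero and $\hat\psi_1$ decays rapidly, so $\Lambda(\psi_1)<\infty$. Put $C_1=\sup_\theta\sum_{a\in\mathbb Z}|\psi_1(\theta+a)|\ge1$.

*Case 1: $\epsilon\le1/C_1$.* Define the linear map $\nabla z(x,a)=z(x,a)-z(x,a-1)$, with $\nabla z(x,-q)=0$. Each fiber has exactly one row with $0<Q_{ij}<1$. On that row $\nabla z_j\in[2,4]$, and on all other rows $|\nabla z_j|\le\epsilon$. With $\Psi=\psi_1(Q)$, we get
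$$\langle\Psi_j,\nabla z_j\rangle\ge q^k(2-C_1\epsilon)\ge q^k,\qquad\|\nabla z_j\|^2\le16q^k+(k+3)N\epsilon^2.$$
Lemma 1 gives $\|\Psi\|^2\lesssim q^k$. Applying Lemma 4 to the subspace $\nabla V$ yields
$$\dim V\gtrsim\frac{Nq^k}{q^k+N\epsilon^2}\gtrsim\min\{N,q^k/\epsilon^2\}.$$

*Case 2: $\epsilon>1/C_1$.* Put $M=1+\epsilon$. Fix a smooth function $\phi$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\ldots,k$. For $T\ge1$, let $\phi_T(t)=\phi(t/T)/T$.

Since $\int\psi_0=0$ and $\|\phi_T'\|_\infty\lesssim T^{-2}$, we have $|\psi_0*\phi_T|\lesssim T^{-2}$. This convolution is supported in $[-T-6,T+6]$. Hence there is a constant $C_2\ge1$, independent of $T$, with
$$\sup_\theta\sum_{a\in\mathbb Z}|(\psi_0*\phi_T)(\theta+a)|\le C_2/T.$$

Take $T=C_2M$, and set $\psi=\psi_0-\psi_0*\phi_T$ and $\Psi=\psi(Q)$. We have $\hat\psi(\xi)=\hat\psi_0(\xi)(1-\hat\phi(T\xi))$ and $|1-\hat\phi(\xi)|\lesssim\min\{1,|\xi|^{k/2}\}$. Thus $\Lambda(\psi)\lesssim T^{k/2}$, and Lemma 1 gives $\|\Psi\|^2\lesssim q^kM^k$.

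The products $\psi_0(Q_{ij})z_j(i)$ are nonnegative, and at least eight of them in each fiber are at least one. Therefore
$$\langle\Psi_j,z_j\rangle\ge q^k(8-MC_2/T)=7q^k,\qquad\|z_j\|^2\le(k+3)NM^2.$$
Lemma 4 gives $\dim V\gtrsim q^kM^{-k-2}$. This suffices because $M\le(C_1+1)\epsilon$. ∎

We will apply Lemma 2 with $\epsilon=2(d^{1/L}-1)$. Then $1+\epsilon\le2d^{1/L}$ and $\epsilon\le2d^{1/L}(\log d)/L$, so its conclusion implies
$$\dim V\gtrsim d^{-(k+2)/L}\min\{N,\ q^kL^2/\log^2d\}.\tag{4}$$

*Proof of Theorem 3.2.* Since $\mathsf U(d,r,K)\ge1$, we may assume that $d$ is large in terms of $r$. We may also assume $K\le\sqrt d$, because $\mathsf U$ is nondecreasing in $K$ and the claimed bound already has order $d$ at $K=\lfloor\sqrt d\rfloor$.

Put $k=r-2$ and $L=\lfloor(K-3)/2\rfloor\ge K/6$. Let $q$ be the largest integer with $(k+4)q^{k+1}\le d$. Then $N\asymp d$, $q^k\asymp d^\kappa$ and $L\le N$.

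*Step 1: construction.* The rows are points of $\mathbb R^{k+1}$. They consist of the grid $\mathcal I$ and $N$ distinct points $p_1,\ldots,p_N$ on a sphere whose interior contains $\mathcal I$. Assign amplitudes $\ell(j)\in\{1,\ldots,L\}$ to the elements of $\mathcal J$, using each amplitude at least $\lfloor N/L\rfloor\ge N/(2L)$ times. There are two kinds of columns.

- Column $j\in\mathcal J$ equals $\ell(j)\operatorname{sgn}Q_j$, where $Q_j$ is the affine function of $(x,a)$ in (3), evaluated at all the points.
- For $1\le t\le N$, column $(t,\pm)$ equals $\pm(L+1)$ at $p_t$ and zero elsewhere.

The resulting matrix $\Theta$ has at most $d$ rows and columns, and at most $2L+3\le K$ values.

In any column, a nontrivial level set is $\{Q_j>0\}$, a singleton $\{p_t\}$, or the complement of such a singleton. Each $p_t$ is a vertex of the convex hull of the points. Every level set of a column is therefore the set where some affine function is positive. Affine functions on $\mathbb R^{k+1}$ form a space of dimension $r$, so $\Theta/(L+1)\in\mathcal M_{\rm sgn}(r)$.

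*Step 2: calibration.* Let $B$ satisfy (2) and have rank $R$. For $0\le\ell\le L$, let $\Gamma_\ell$ be the smallest interval containing $\{B_{ij}:|\Theta_{ij}|\le\ell\}$, and let $W_\ell$ be its length. These intervals are nested. By (2), an entry of $B$ lies strictly above $\Gamma_\ell$ when $\Theta_{ij}>\ell$, and strictly below it when $\Theta_{ij}<-\ell$.

Consider the $N\times N$ matrix $\Delta_{st}=B_{p_s,(t,+)}-B_{p_s,(t,-)}$, which has rank at most $R$. It satisfies $\Delta_{tt}>W_L$, and $|\Delta_{st}|\le W_0$ for $s\ne t$.

Suppose that $W_L\ge\sqrt N\,W_0$. Then $\Delta_{tt}^2\ge\|\Delta_t\|^2/2$ for every $t$. Lemma 4, with $\Psi$ equal to the identity, gives $R\ge N/2$, and we are done.

Otherwise $W_0>0$ and $\prod_{\ell=1}^LW_\ell/W_{\ell-1}<\sqrt d$. Every factor is at least one, so at least $L/2$ levels satisfy
$$W_\ell\le d^{1/L}\,W_{\ell-1}.\tag{5}$$

*Step 3: approximation.* At least $N/4$ columns $j\in\mathcal J$ have an amplitude $\ell=\ell(j)$ that satisfies (5). For such a column, let $m$ be the midpoint of $\Gamma_{\ell-1}$ and put
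$$z_j(i)=2(B_{ij}-m)/W_{\ell-1},\qquad i\in\mathcal I.\tag{6}$$
The entry $B_{ij}$ lies in $\Gamma_\ell\setminus\Gamma_{\ell-1}$, on the side given by $S_{ij}$. Hence
$$1\le S_{ij}z_j(i)\le1+\frac{2(W_\ell-W_{\ell-1})}{W_{\ell-1}}\le1+2(d^{1/L}-1).$$
All the $z_j$ lie in the span of the constant vector and the columns of $B$ restricted to $\mathcal I$. This span has dimension at most $R+1\le2R$. The theorem follows from (4). ∎

*Proof of Corollary 1.* The upper bound is Theorem 3.1. For the lower bound, apply Theorem 3.2 with $K=\lfloor1/\eta\rfloor$, which is at least $\max\{5,(\log d)/2\}$. Relabel the values of the extremal matrix to be equally spaced in $[-1,1]$. Their gaps are at least $2/(K-1)>2\eta$. Any $B$ with $\|g(B)-\Theta\|_\infty\le\eta$ for a nondecreasing $g$ therefore satisfies (2). ∎

### A.5 Proof of Theorem 4.1

We may assume that $d$ is large. Put $k=r-3$ and $L=\lfloor(K-3)/2\rfloor$, and let $q$ be the largest integer with $(k+5)Lq^{k+1}\le d$. The columns are indexed by $\mathcal J$, and there are two kinds of rows:
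$$\Theta_{(\ell,i),j}=\ell S_{ij}\quad(1\le\ell\le L,\ i\in\mathcal I),\qquad\Theta_{(t,\pm),j}=\pm(L+1)\mathbf 1(j=t)\quad(t\in\mathcal J).$$
This matrix has at most $d$ rows and columns, and at most $K$ values.

In each row, a nontrivial level set is $\{j:Q_{ij}>0\}$, $\{j:\|j-t\|^2<1/2\}$ or $\{j:\|j-t\|^2>1/2\}$. Each is the set where a linear combination of $1,y_1,\ldots,y_k,b,\|j\|^2$ is positive. Thus $\Theta/(L+1)\in\mathcal M_{\rm sgn}(r)$.

Let $B$ have rank $R$ and satisfy (2) within each column. Define intervals $\Gamma_\ell^j$ and lengths $W_\ell^j$ as in Step 2, now separately for each column $j$. The matrix $\Delta_{tj}=B_{(t,+),j}-B_{(t,-),j}$ has rank at most $R$. It satisfies $\Delta_{jj}>W_L^j$, and $|\Delta_{tj}|\le W_0^j$ for $t\ne j$.

If $W_L^j\ge\sqrt N\,W_0^j$ for at least $N/2$ columns, Lemma 4 gives $R\ge N/4$. Otherwise, at least $N/2$ columns each satisfy (5) at $L/2$ or more levels. By averaging, some level $\ell$ satisfies (5) in at least $N/4$ columns. Restrict $B$ to the rows $(\ell,i)$, and normalize those columns as in (6) using their own intervals. Lemma 2 then applies with $\dim V\le2R$.

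In both cases, $R$ is at least a constant times the right side of (4). The theorem follows from $K/6\le L\le\log d$ and $q^kL^2\gtrsim d^{k/(k+1)}$. ∎

### A.6 Proofs of Theorems 4.2 and 4.3 and Corollary 2

Theorem 4.2 follows from the next lemma by taking $\hat\Theta=\Theta$.

**Lemma 3 (Spectral bound with errors).** In the setting of Theorem 4.2, put
$$\alpha=\frac{32D'\bar R}{Dd_2},\qquad\tau=\min\Big\{\frac D{\sqrt{d_1}},\frac1{\sqrt\alpha}\Big\},\qquad h=\frac\tau{40\sqrt\alpha}.$$
If $\operatorname{mrank}(\hat\Theta)+1\le\bar R$, then $\operatorname{MAE}(\hat\Theta,\Theta)\ge h/(4d_1)$.

*Proof.* Call an entry *correct* if $|\hat\Theta_{ij}-\Theta_{ij}|<1/2$, and *wrong* otherwise. It suffices to show that more than half of the columns have more than $h$ wrong entries. Suppose not.

The hypothesis gives $\bar R\ge1$, and counting nonzero entries gives $D'd_1\ge Dd_2$. Hence $\alpha d_1\ge1$, which implies $h\le D/40$. Also $h\alpha\le1/40$.

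Let $B$ realize $\operatorname{mrank}(\hat\Theta)$. Let $V$ be the span of its columns and the constant vector, so $\dim V\le\bar R$. Within a column, (2) holds among the correct entries. An increasing affine rescaling of $B_j$ therefore gives $z_j\in V$ such that, on correct entries,
$$\Theta_{ij}z_j(i)\ge1\ \text{ if }\Theta_{ij}\ne0,\qquad|z_j(i)|\le1\ \text{ if }\Theta_{ij}=0.$$

Apply Lemma 5 to $V$ and $\alpha$ to obtain weights $w$. The rows with $w_i<1$ contain at most $D'\bar R/\alpha=Dd_2/32$ nonzero entries of $\Theta$. So at most $d_2/4$ columns have more than $D/8$ nonzero entries in those rows. Consequently, at least $d_2/4$ columns have at most $D/8$ such entries and at most $h$ wrong entries.

Fix one of these columns and let $v=\operatorname{diag}(w)z_j$. Let $\sigma$ be the sum of $|v_i|$ over the correct entries with $\Theta_{ij}\ne0$. Then $\sigma\ge D-D/8-h\ge3D/4$.

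Split $\|v\|^2$ into correct zero entries, correct nonzero entries and wrong entries. Since $\|v\|_\infty\le\sqrt\alpha\,\|v\|$, we obtain
$$\|v\|^2\le d_1+\sqrt\alpha\,\sigma\|v\|+h\alpha\|v\|^2.$$
As $h\alpha\le1/2$, it follows that
$$\|v\|\le\sqrt{2d_1}+2\sqrt\alpha\,\sigma\le4\sigma/\tau.$$
The same split gives
$$\langle\Psi_j,v\rangle\ge\sigma-\frac D2-h\sqrt\alpha\,\|v\|\ge\frac\sigma3-\frac\tau{40}\|v\|\ge\frac\tau{20}\|v\|.$$

Lemma 4, applied to $\operatorname{diag}(w)V$, now yields $\bar R\ge d_2\tau^2/(1600\lambda^2)$. According to which term attains the minimum in $\tau$, this says that
$$\bar R\ge\frac{d_2D^2}{1600\,d_1\lambda^2}\qquad\text{or}\qquad\bar R^2\ge\frac{d_2^2D}{51200\,D'\lambda^2}.$$
Either inequality contradicts the definition of $\bar R$. ∎

*Proof of Theorem 4.3.* Take $k=2$ in (3), and set
$$\Theta^0=\operatorname{sgn}(Q)\,\mathbf 1(1<|Q|<5),\qquad\Psi=\psi_0(Q).$$
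The nontrivial level sets of $\Theta^0$ are $\{(Q-1)(5-Q)>0\}$ and $\{(Q+1)(Q+5)>0\}$. In each column, these expressions are quadratic polynomials in $(x_1,x_2,a)$. Such polynomials form a space of dimension ten, so $\Theta^0\in\mathcal M_{\rm sgn}(10)$.

The assumptions of Theorem 4.2 hold with $d_1=5q^3$, $d_2=q^3$ and $D=D'=8q^2$. Because $\psi_0$ is odd, $\hat\psi_0(\xi)=O(|\xi|)$ near zero, and so $\Lambda(\psi_0)<\infty$ for $k=2$. By Lemma 1 we may take $\lambda=6q\Lambda(\psi_0)$. Then
$$\bar R\asymp q^2,\qquad\alpha\asymp1/q,\qquad\tau\asymp\sqrt q,\qquad h\asymp q.$$

Choose $q\ge6$ with $q\asymp\sqrt R$ and $\bar R\ge R+1$. If $c$ is small, then $d_1\le d$. By Lemma 3, every matrix of monotone rank at most $R$ has MAE $\gtrsim q^{-2}\asymp1/R$ from $\Theta^0$.

Form a $d\times d$ matrix $\Theta$ by duplicating the rows and columns of $\Theta^0$ as evenly as possible. Given $\hat\Theta$ with monotone rank at most $R$, independently select a uniform copy of each original row and column. The selected submatrix of $\hat\Theta$ always has MAE $\gtrsim1/R$ from $\Theta^0$. Each entry is selected with probability at most $4d_1d_2/d^2$, so the expected MAE of the submatrix is at most $4\operatorname{MAE}(\hat\Theta,\Theta)$. ∎

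*Proof of Corollary 2.* Fix $\pi=\pm1/2$ and let $s^*=\operatorname{sgn}(\Theta-\pi)$. Suppose a sign matrix $s$ differs from $s^*$ on a fraction $\delta$ of the entries. Its excess loss on one observation is $(Y-\pi)(s^*(\omega)-s(\omega))$. This variable has mean at least $\delta$, second moment at most $25\delta$, and absolute value at most five. By Bernstein's inequality, the empirical excess loss is nonpositive with probability at most $e^{-c'n\delta}$, for a universal $c'>0$.

By (F5) and a union bound, $\operatorname{sgn}\hat Z_\pi$ errs on a fraction at least $t$ with probability at most $\exp(Cd\log d-c'nt)$. Part (a) follows by integrating over $t$ and using $\Theta=(\operatorname{sgn}(\Theta-\frac12)+\operatorname{sgn}(\Theta+\frac12))/2$.

For part (b), if $R>cd^{2/3}$, then $Rd\ge cn$. Otherwise Theorem 4.3 gives $c/R\lesssim d\log d/n$. ∎

## B Auxiliary lemmas

**Lemma 4 (Projection bound).** Let $\Psi$ be a matrix, let $G$ be a set of its column indices, and let $z_j$, for $j\in G$, be nonzero vectors in a subspace $V$. Then
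$$\|\Psi\|^2\dim V\ge\sum_{j\in G}\frac{\langle\Psi_j,z_j\rangle^2}{\|z_j\|^2}.$$

*Proof.* Let $P$ be the orthogonal projection onto $V$. Each summand is at most $\|P\Psi_j\|^2$, and $\sum_j\|P\Psi_j\|^2=\operatorname{tr}(P\Psi\Psi^{\mathsf T})\le\|\Psi\|^2\dim V$. ∎

The next lemma is due to Cohen et al. (2015). We include a short proof.

**Lemma 5 (Row reweighting).** Let $V\subset\mathbb R^{d_1}$ be a subspace of dimension $m$, and let $\alpha>0$. There is $w\in[0,1]^{d_1}$, with at most $m/\alpha$ coordinates different from one, such that $\|v\|_\infty^2\le\alpha\|v\|^2$ for all $v\in\operatorname{diag}(w)V$.

*Proof.* Write $V=\{(\langle u_i,z\rangle)_i:z\in\mathbb R^m\}$. For $\zeta>0$, maximize
$$\alpha\sum_i\log s_i-\log\det M,\qquad M=\zeta I+\sum_is_iu_iu_i^{\mathsf T},$$
over $s\in(0,1]^{d_1}$. The maximum exists because the objective tends to $-\infty$ as any $s_i\to0$.

At a maximizer, $s_iu_i^{\mathsf T}M^{-1}u_i\le\alpha$, with equality whenever $s_i<1$. These quantities sum to at most $m$, so at most $m/\alpha$ coordinates are below one. By Cauchy–Schwarz,
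$$s_i\langle u_i,z\rangle^2\le\alpha\Big(\zeta\|z\|^2+\sum_ls_l\langle u_l,z\rangle^2\Big).$$
Let $\zeta\to0$ along a sequence on which $s$ converges, and set $w_i=\sqrt{s_i}$ at the limit. ∎

We use the following published results.

**(F1) Large sieve** (Montgomery, 1978). If real numbers $\theta_t$ are pairwise at least $\delta$ apart modulo one, then for all complex numbers $c_x$,
$$\sum_t\Big|\sum_{x=0}^{q-1}c_xe(x\theta_t)\Big|^2\le(q+\delta^{-1})\sum_x|c_x|^2.$$

**(F2) Factorization norm** (Lee, Shraibman and Špalek, 2008). Let $\gamma_2(A)$ be the minimum of $\max_i\|u_i\|\cdot\max_j\|v_j\|$ over all factorizations $A_{ij}=\langle u_i,v_j\rangle$. Then $\gamma_2$ is a norm, and
$$\gamma_2(A)=\max_{p,p'}\|\operatorname{diag}(p)^{1/2}A\operatorname{diag}(p')^{1/2}\|_*,$$
where $p$ and $p'$ range over probability vectors.

**(F3) Packing lemma** (Haussler, 1995; Matoušek, 1999, Lemma 5.14). Suppose that a set system on a finite set induces at most $Cs^m$ patterns on any $s\ge1$ points, where $m>1$. For $0<\epsilon\le1$, any subfamily whose members pairwise differ on more than an $\epsilon$ fraction of the points has at most $C'\epsilon^{-m}$ members. The constant $C'$ depends only on $C$ and $m$.

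**(F4) Random projection** (Johnson and Lindenstrauss, 1984; see Lee and Shraibman, 2009). Let $A$ be a $d\times d$ matrix, let $\gamma\ge\max\{1,\gamma_2(A)\}$, and let $0<\eta<1$. Then some matrix of rank $O(\gamma^2\eta^{-2}\log d)$ is within $\eta$ of $A$ in maximum norm.

**(F5) Counting sign patterns** (Warren, 1968; Alon et al., 1985). There are at most $\exp(O(rd\log d))$ sign matrices of size $d\times d$ with sign rank at most $r$. Moreover, for a universal $c>0$ and every $m$, there is an $m\times m$ sign matrix $G$ such that every $Z$ with $G_{ij}Z_{ij}>0$ for all $i,j$ has rank at least $cm$.
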